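\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tann}{t_{\mathrm{ann}}}
\newcommand{\tanno}{t^{\circ}_{\mathrm{ann}}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\tcoal}{t_{\mathrm{coal}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tmeet}{t_{\mathrm{meet}}}
\newcommand{\tuns}{t_{\mathrm{uns}}}

\begin{document}

\title{The Worst-Case Convergence Time of Quantized Average Consensus via Mass Splitting\\ for Inputs of Polynomial Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mass splitting algorithm of Rikos and Hadjicostis, which is known to reach the quantized average of $n$ integers with probability one on any strongly connected digraph. We determine its expected convergence time up to a constant factor on every such digraph, in the worst case over inputs of range polynomial in $n$ and over initial placements of the $n$ units of mass. This time is the extinction time of two-type annihilating random walks plus the cover time of $n$ random walks. For inputs of any range $K$, it is $O(\tcoal+\tcov+\trel\log(nK))$, in terms of the coalescence, cover and relaxation times. For polynomial $K\ge2$ this bound is also tight whenever the underlying walk is reversible. The upper bounds apply in particular to the original initialization, with one unit of mass per node. On regular digraphs with equal transmission probabilities, and for polynomial range, that initialization is as slow as the worst one up to a constant factor.
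\end{abstract}

\begin{IEEEkeywords}
Quantized average consensus, mass splitting, convergence time, digraphs, annihilating and coalescing random walks.
\end{IEEEkeywords}

\section{INTRODUCTION}

Sensors, vehicles and processors that cooperate over a network often need the average of numbers that they hold individually. Since links and memories carry finitely many bits, a standard model restricts all values to integers and asks each agent to find the floor or the ceiling of the average \cite{KBS}. For pairwise gossip on undirected graphs, the time that this takes has been bounded through meeting times of random walks \cite{Shang,EB,BEO}. In the related problem of load balancing by matchings, the loads come within a constant of each other in the time given by the spectral bound for real-valued averaging \cite{SS,BEF}.

Pairwise exchanges are not available when links are directed. For this case Rikos and Hadjicostis \cite{RH} proposed \emph{mass splitting}, in which a node adds up what it receives, divides the sum into nearly equal integer pieces, and forwards the pieces at random. Their main result \cite[Proposition~2]{RH} is convergence in finite time with probability one. The proof waits for all $n$ pieces to gather at one node, and yields a bound of order $(1+\mathcal D^+_{\max})^{n(n-1)}$, where $\mathcal D^+_{\max}$ is the largest out-degree. Later work treats a variant in which each node retains one piece \cite{RHJ} and adds a stopping rule \cite{CPU}. The estimates there still rest on an exponentially small lower bound for the probability that a piece reaches a given node. Deterministic protocols that merge the masses have explicit time bounds \cite{RHJ2}, but their analysis does not apply to splitting. We know of no matching bounds for mass splitting.

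In this paper we give such bounds, without changing the algorithm. Let $K\ge2$ bound the range of the inputs. For $K$ polynomial in $n$, and in the worst case over initial placements of the mass, we show that the expected convergence time on \emph{every} strongly connected digraph is
\[
\Theta(\tann+\tcov)
\]
(Theorem~\ref{th:main}). Here $\tann$ is the extinction time of two-type annihilating random walks and $\tcov$ is the cover time of $n$ stationary walks. In particular, inputs of polynomial range are only a constant factor slower than inputs in $\{-1,0,1\}$. We then show that, for every digraph and every $K$, the time is
\[
O(\tcoal+\tcov+\trel\log(nK)),
\]
and that for polynomial $K$ this is the true order whenever the walk is reversible or, more generally, normal (Theorem~\ref{th:coal}). Both upper bounds cover the initialization of \cite{RH}. For that initialization, Theorem~\ref{th:std} gives a lower bound of order $\tann+\tcov$ on regular digraphs with equal transmission probabilities, and the same bound up to a factor $\log n$ on all digraphs when $K\ge n$.

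The second result rests on a comparison of two-type annihilation with coalescence that requires neither reversibility nor regularity. Extinction times have been found before, in asynchronous models, on complete graphs, stars and expanders \cite{Cristali,HK1,HK2}. Coalescence times are much better understood \cite{Oliveira,KMS}, and the comparison makes those results available for mass splitting.

\section{PRELIMINARIES}

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. ``Large $n$'' means larger than an absolute constant. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in all other data.

Let $\mathcal G_d=(\V,\mathcal E)$ be a static strongly connected digraph with nodes $v_1,\dots,v_n$, $n\ge2$. Node $v_j$ has $\mathcal D_j^+$ out-neighbors. It assigns positive probabilities $b_{lj}$, with sum one, to these out-neighbors and to itself. The choice $b_{lj}=1/(1+\mathcal D^+_j)$ is called \emph{equal probabilities}; unless we say so, it is not assumed. A \emph{walk} is a Markov chain with transition matrix $P(v_j,v_l)=b_{lj}$. It is \emph{stationary} if it starts from the stationary distribution $\pi$. Different walks move independently and simultaneously, and they \emph{meet} when they are at the same node at the same step.

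Let $\Pi$ be the matrix with all rows equal to $\pi$, and put
\begin{align*}
\gamma(t)&=\|P^t-\Pi\|_{L^2(\pi)\to L^2(\pi)},\\
\delta(t)&=\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}.
\end{align*}
Both functions are submultiplicative, and $\delta(t)$ bounds the distance of a walk from $\pi$ at step $t$ \cite{LP}. Interpolation between $L^1(\pi)$ and $L^\infty(\pi)$ gives $\gamma(t)\le2\sqrt{\delta(t)}$. We use the following times.
\begin{itemize}
\item $\trel$ is the least $t$ with $\gamma(t)\le1/2$. For a reversible walk it has the order of the inverse absolute spectral gap.
\item $\tmix$ is the least $t$ with $\delta(t)\le n^{-2}$. After $\tmix$ steps, any $n$ walks are within total variation distance $1/n$ of $n$ stationary walks.
\item $\tmeet$ is the largest expected meeting time of two walks.
\item $\tcoal$ is the expected time until one walk remains, if a walk starts at each node and walks merge when they meet.
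\item $\tcov$ is the expected time until $n$ stationary walks have together visited all nodes.
\end{itemize}

An \emph{annihilation system} has at most $n$ particles, half positive and half negative, each performing a walk. At each step $k\ge0$, pairs of opposite particles at the same node are removed until no such pair remains. Let $N[k]$ count the particles left alive. The \emph{extinction time} is the first $k$ with $N[k]=0$. Its largest expectation over all starting positions is $\tann$, and its largest expectation over starts at distinct nodes is $\tanno$.

Two walks fail to meet within $\ell\lceil2\tmeet\rceil$ steps with probability at most $2^{-\ell}$, and this probability also bounds $\delta$. With a union bound over pairs, we obtain
\begin{equation}\label{eq:basic}
\begin{gathered}
1\le\tmeet\le\tanno\le\tann,\qquad \trel\lesssim\tmeet\le\tcoal,\\
\tann,\ \tcoal,\ \tmix\lesssim\tmeet\log n .
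\end{gathered}
\end{equation}

We need four standard facts; see \cite{BLM} for the first two. Let $Z$ be a function of $m$ independent variables. The Efron--Stein inequality says that $\operatorname{Var}Z\le\sum_i\E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$th variable. McDiarmid's inequality says that if each variable can change $Z$ by at most one, then each tail of $Z-\E Z$ beyond $u$ has probability at most $e^{-2u^2/m}$.

Next, $L^2(\pi^m)$ is the orthogonal sum, over $I\subseteq\{1,\dots,m\}$, of the spaces of functions that depend only on the coordinates in $I$ and have mean zero in each of them. We call these spaces \emph{components}. The $t$-step operator of $m$ walks, and its adjoint, preserve component $I$ and have norm at most $\gamma(t)^{|I|}$ on it. In particular, this operator is within $\gamma(t)$ of averaging over $\pi^m$. Finally, contractions $Q,A,E$ on a Hilbert space satisfy
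\begin{equation}\label{eq:op}
\|QAQ\|\le\|EAE\|+2\|Q-E\|.
\end{equation}

\section{PROBLEM FORMULATION}

The network holds $n$ units of mass, called \emph{tokens}. Token $i$ has a position $X_i\in\V$ and a value $Y_i\in\mathbb Z$, and each node $v_j$ has an integer state $q^s_j$. The average of the initial values is $q=\frac1n\sum_iY_i$. The \emph{convergence time} $T$ is the least $k_0$ such that
\[
q_j^s[k]\in\{\lfloor q\rfloor,\lceil q\rceil\}\quad\text{for all }v_j\in\V\text{ and }k\ge k_0 .
\]

A \emph{start of range $K$} is any choice of positions, values and states with $\max_iY_i-\min_iY_i\le K$. It is \emph{standard} if each node holds one token, as in \cite{RH}. Other starts occur when the algorithm is observed from an intermediate step. Let $T^*(K)$ be the supremum of $\E T$ over all starts of range $K$, and let $T^\circ(K)\le T^*(K)$ be the supremum over the standard ones. Our problem is to find the order of these quantities.

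\section{MASS SPLITTING AND ANNIHILATION}

The algorithm of \cite{RH} repeats the following for $k=0,1,\dots$.

\noindent\textbf{Step 1. Splitting:} A node $v_j$ that holds $z>0$ tokens of total value $y$ sets $q_j^s[k]=\lfloor y/z\rfloor$. It writes $y=az+r$ with $0\le r<z$, and gives the value $a+1$ to $r$ tokens and the value $a$ to the others. A node without tokens keeps its state.

\noindent\textbf{Step 2. Forwarding:} Each token at $v_j$ moves to $v_l$ with probability $b_{lj}$, independently of everything else.

The choice of the $r$ tokens does not affect the law of the node variables. We may therefore draw a fresh uniform ordering of all tokens at each step, independently of the trajectories, and give $a+1$ to the first $r$ tokens at the node. We write $Y$ for the initial vector of values and $Y[k]$ for the vector after the splitting at step $k$. The sum of the values is constant, their maximum never increases, and their minimum never decreases. The vector $-Y[k]$ follows the same rule with the orderings reversed.

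A \emph{sign vector} is a vector with entries in $\{-1,0,1\}$ and sum zero. We regard its nonzero entries as particles.

\begin{prop}\label{pr:couple}
Run two vectors $Y,Y'$ with the same trajectories and orderings.
\begin{enumerate}
\item[(a)] If $Y\le Y'+u\one$ with $u\in\mathbb Z$, this remains true at all steps.
\item[(b)] If $Y-Y'$ is a sign vector, it remains one and evolves as an annihilation system.
\item[(c)] Every integer vector $d$ with sum zero is a sum of $\|d\|_\infty$ sign vectors whose nonzero entries agree in sign with $d$.
\item[(d)] If $Y-Y'$ is a sum of sign vectors $d^1,\dots,d^R$, then $\|Y[k]-Y'[k]\|_1\le\sum_rN^r[k]$, where $N^r$ counts the particles of an annihilation system started from $d^r$. These $R$ systems may be dependent.
\end{enumerate}
\end{prop}

\begin{proof}
At a node with $z$ tokens and total $y$, the token of rank $p$ receives $\lfloor(y+z-p)/z\rfloor$. This gives (a). It also shows that raising $y$ by $\sigma\in\{0,\dots,z\}$ raises exactly $\sigma$ of the values by one. So the differences at a node cancel in opposite pairs. The tokens that carry the remaining differences are chosen independently of future moves, which proves (b).

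For (c), let $R=\|d\|_\infty\ge1$, and let $c$ be the larger of the numbers of entries equal to $R$ and to $-R$. The positive and negative parts of $d$ each have sum at least $cR$, and hence at least $c$ nonzero entries. Choose $c$ entries of each sign, including all those of modulus $R$, subtract their signs, and use induction. For (d), apply (b) to consecutive vectors in the list $Y'$, $Y'+d^1$, $Y'+d^1+d^2,\dots,Y$.
\end{proof}

\section{CONVERGENCE TIME OF MASS SPLITTING}

Three propositions prepare the main result. The first says that an annihilation system that has a fair chance of being extinct is small in expectation. The one-particle discrepancy in its proof is a familiar device for these systems; see \cite{CRS}.

\begin{prop}\label{pr:sqrt}
If an annihilation system with $m$ particles at fixed starting positions has $\Prb(N[t]=0)\ge1/2$, then $\E N[t]\le\sqrt{2m}$. Consequently, with $t_*=\lceil2\tann\rceil$,
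\begin{equation}\label{eq:sqrt}
\E N[3t_*]\le2n^{1/8},\qquad \delta(t_*)\le\lfloor n/2\rfloor^{-1/2},
\end{equation}
where the first bound holds from every start. Also $\tmix\lesssim\tann$.
\end{prop}

\begin{proof}
Number the particles and give each its own infinite walk. At each node, remove the lowest-numbered particles of each sign first. Compare this system with the one in which particle $i$ is absent. We claim that the two sets of live particles always differ by exactly one particle.

Indeed, suppose that one system has an extra particle, say a positive one, at a node where the other has $a$ positive and $b$ negative particles. If $a\ge b$, the first system keeps the same survivors and one more positive particle. If $a<b$, it keeps the same survivors except for one negative particle. This proves the claim.

By the Efron--Stein inequality, $\operatorname{Var}N[t]\le m$. The first assertion follows from $\Prb(N[t]=0)(\E N[t])^2\le\operatorname{Var}N[t]$. By Markov's inequality it applies to every start with $t=t_*$. Three applications, with Jensen's inequality, give the first bound in \eqref{eq:sqrt}.

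Removals do not change the signed number of particles at a node. So if the row vector $\xi$ lists these numbers initially, their expectations at step $t$ are $\xi P^t$, and
\begin{equation}\label{eq:charge}
\|\xi P^t\|_1\le\E N[t].
\end{equation}
Placing $\lfloor n/2\rfloor$ positive particles at $x$ and as many negative ones at $y$ gives the second bound in \eqref{eq:sqrt}. The bound on $\tmix$ follows by submultiplicativity if $n\ge4$, and from \eqref{eq:basic} otherwise.
\end{proof}

Let $M[k]$ be the $n\times n$ matrix that replaces the value of each token by the average at its node at step $k$. It is an orthogonal projection. Put $W[t]=M[t]\cdots M[0]$ and $J=\frac1n\one\one^{\rm T}$. Given the trajectories, the expectation of $Y[t]$ is $W[t]Y$. Put also
\[
\Lambda=\min\{\trel,\ \tann/\log n\}.
\]

\begin{prop}\label{pr:linear}
For large $n$ and $K\ge2$ there is $t_1\lesssim\tann+\Lambda\log K$ such that, from any initial positions, the Frobenius norm satisfies
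\begin{equation}\label{eq:good}
\|W[t_1]-J\|_F\le1/(nK)
\end{equation}
with probability at least $1-2/n$.
\end{prop}

\begin{proof}
Further factors $M[k]$ on either side do not increase $\|W-J\|_F$. So, at a cost of $\tmix\lesssim\tann$ steps and probability $1/n$, we may take the tokens to be stationary. Put $\kappa(s)=\E\|W[s]-J\|_F^2/(n-1)$. We first show that, for $L,\ell\ge1$ and $s\ge0$,
\begin{equation}\label{eq:kappa}
\kappa\bigl(\ell(2L+s)\bigr)\le\bigl(\kappa(s)+2\gamma(L)\bigr)^\ell .
\end{equation}

Divide time into $\ell$ periods of length $2L+s$. Let $W'$ be the product that retains only the factors at steps $L,\dots,L+s$ of each period. Each other factor is the expectation of a uniform permutation of the tokens within nodes. By Jensen's inequality, replacing these factors by independent such permutations cannot decrease $\E\|W-J\|_F^2$. Permuting values within a node amounts to letting its tokens exchange their future trajectories, which preserves the joint law of the trajectories. The resulting product therefore has the law of $W'$ up to a permutation of rows, and it suffices to bound $\E\|W'-J\|_F^2$.

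As in the study of the averaging process \cite{AL}, we follow two tagged tokens. Consider the chain on triples $(x,i,i')$, where $x\in\V^n$ lists the positions. At each retained step, $i$ and $i'$ jump independently to uniform tokens at their respective nodes. The product of $\pi^n$ and the uniform law on pairs is invariant. Let $Q$ be the operator of $L$ moves without jumps, and let $A$ be the operator of $s+1$ jumps separated by $s$ moves. The function $g=1_{\{i=i'\}}-1/n$ has $\|g\|^2=(n-1)/n^2$. Since $\|W'-J\|_F^2=\|W'\|_F^2-1$, we have
\begin{align*}
\E\|W'-J\|_F^2&=n^2\langle g,(QAQ)^\ell g\rangle,\\
\kappa(s)&=\langle g,Ag\rangle/\|g\|^2 .
\end{align*}
Both $Q$ and $A$ are contractions on the space of mean-zero functions that are invariant under relabeling the tokens. On this space, averaging over $x$ is the orthogonal projection $E$ onto the span of $g$, and $\|Q-E\|\le\gamma(L)$. Now \eqref{eq:op} gives \eqref{eq:kappa}.

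We apply \eqref{eq:kappa} in two ways. First, $\|M[0]\|_F^2$ is the number of occupied nodes. By concavity its mean is at most $n(1-(1-1/n)^n)\le3n/4$, so $\kappa(0)\le3/4$. With $s=0$ and $L=4\trel$, we gain a factor $7/8$ every $8\trel$ steps.

Second, exchangeability of the tokens gives
\[
\E\,(W[s]-J)^{\rm T}(W[s]-J)=\kappa(s)(I-J).
\]
Let $Y$ be a sign vector with at least $n-1$ nonzero entries. By Jensen's inequality and Proposition~\ref{pr:couple}(b),
\[
(n-1)\kappa(s)\le\E\|W[s]Y\|_2^2\le\E\|Y[s]\|_2^2=\E N[s].
\]
Take $s=3t_*$ and $L=\tmix$, so that $\gamma(L)\le2/n$. By \eqref{eq:sqrt}, we gain a factor $n^{-1/2}$ every $O(\tann)$ steps.

The better of the two choices gives $\kappa\le n^{-4}K^{-2}$ within $O(\tann+\Lambda\log K)$ steps. Markov's inequality finishes the proof.
\end{proof}

The next proposition adapts to our setting, at the level of second moments, the rounding and negative correlation estimates that Sauerwald and Sun proved for matchings \cite{SS}.

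\begin{prop}\label{pr:moments}
Conditionally on the trajectories,
\begin{equation}\label{eq:m1}
\E\|Y[t]-q\one\|_2^2\le\|W[t](Y-q\one)\|_2^2+n/2 .
\end{equation}
If $Y\ge0$, then also
\begin{equation}\label{eq:m2}
\E\sum_iY_i[t](Y_i[t]-1)\le\|W[t]Y\|_2^2 .
\end{equation}
\end{prop}

\begin{proof}
Let one splitting, with averaging matrix $M$, turn a fixed vector $y$ into $y'$. Then $\E y'=My$, and different nodes are independent. At a node with $z$ tokens and remainder $r$, the covariance matrix is $\theta$ times the corresponding block of $I-M$, where
\[
\theta=\frac{r(z-r)}{z(z-1)}\le\min\Bigl\{\frac12,\frac rz\Bigr\}
\]
and $\theta=0$ if $z=1$. Define
\begin{align*}
F_1(y)&=(y-q\one)(y-q\one)^{\rm T}-I/2,\\
F_2(y)&=yy^{\rm T}-\operatorname{diag}(y).
\end{align*}
The matrix $\E F_p(y')-MF_p(y)M$ is block diagonal. Its blocks are $(\theta-\frac12)(I-M)$ for $p=1$ and $(\theta-\bar y)(I-M)$ for $p=2$, where $\bar y$ is the average at the node. If $y\ge0$, then $\bar y\ge r/z$. So in both cases the matrix is negative semidefinite. Iterating gives $\E F_p(Y[t])\preceq W[t]F_p(Y)W[t]^{\rm T}$. Take traces and discard the negative term on the right.
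\end{proof}

\begin{theorem}\label{th:main}
On every strongly connected digraph, for any positive transmission probabilities and every $K\ge2$,
\[
\tann+\tcov\ \lesssim\ T^*(K)\ \lesssim\ \tann+\tcov+\Lambda\log K .
\]
In particular, if $2\le K\le n^a$, then
\[
\tann+\tcov\ \lesssim\ T^*(K)\ \lesssim\ (1+a)\tann+\tcov .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $Y$ be a sign vector, so that $q=0$. By Proposition~\ref{pr:couple}(b) with $Y'=0$, it evolves as an annihilation system. Before extinction, some node has a negative total and hence the state $-1$. Therefore
\begin{equation}\label{eq:low}
T^*(2)\ge\tann,\qquad T^\circ(2)\ge\tanno .
\end{equation}
Next take stationary tokens of value $0$, and give each empty node the state $1$. Then $T$ is the cover time, so $T^*(2)\ge\tcov$.

\emph{Upper bound.} Call a vector \emph{balanced} if its entries lie in $\{\lfloor q\rfloor,\lceil q\rceil\}$. Once the values are balanced they remain so, and every later update of a state is correct. From any positions, the tokens visit all nodes within $\tmix+\lceil4\tcov\rceil$ steps with probability at least $3/4-1/n\ge1/4$. So convergence follows balance after expected time $O(\tann+\tcov)$.

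The range never increases. It is thus enough to reach balance from every start of range $K$ within $O(\tann+\Lambda\log K)$ steps, with probability at least an absolute constant. For bounded $n$ we use the argument of \cite{RH}: at step $2\tmix$, all tokens are at a node maximizing $\pi$ with probability at least $(2n)^{-n}$. For large $n$ we use four phases. In each phase, $Y$ denotes the current vector.

\emph{Phase 1} lasts $t_1$ steps. Given trajectories that satisfy \eqref{eq:good}, the right side of \eqref{eq:m1} is at most $n$. So w.h.p.\ the phase ends with $\|Y-q\one\|_\infty\le n^{0.51}$.

\emph{Phase 2} lasts $3t_*$ steps. Run alongside $Y$ a balanced vector $Y'$ with the same sum. By Proposition~\ref{pr:couple}(c),(d) and \eqref{eq:sqrt}, at the end of the phase
\[
\E\|Y-Y'\|_1\le(n^{0.51}+1)\,2n^{1/8}=o(n^{2/3}).
\]
So w.h.p.\ $\|Y-Y'\|_1\le n^{2/3}$. Put $\Phi_u=\sum_i(Y_i-u)^+$. Since $Y'$ is still balanced, $\Phi_{\lceil q\rceil}\le n^{2/3}$.

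\emph{Phase 3} consists of two runs of $t_1$ steps. Suppose that a run begins with $\Phi_u=\phi$ for an integer $u$, and run $U=(Y-u\one)^+$ alongside $Y$. Under \eqref{eq:good},
\[
\|W[t_1]U\|_2^2=\phi^2/n+\|(W[t_1]-J)U\|_2^2\le2\phi^2/n .
\]
We have $Y\le U+u\one$ throughout, and $(w-1)^+\le w(w-1)/2$ for integers $w\ge0$. So by \eqref{eq:m2}, the conditional mean of $\Phi_{u+1}$ after the run is at most $\phi^2/n$. Thus w.h.p.\ the first run gives $\Phi_{\lceil q\rceil+1}\le n^{2/5}$ and the second gives $\Phi_{\lceil q\rceil+2}=0$. The same argument applies to $-Y$. Hence w.h.p.\ all values lie in $[\lfloor q\rfloor-2,\lceil q\rceil+2]$.

\emph{Phase 4} begins with $\|Y-Y'\|_\infty\le3$. By Proposition~\ref{pr:couple}(c),(d), we have $Y=Y'$ once three annihilation systems are extinct. This happens within $12\tann$ steps with probability at least $3/4$.
\end{proof}

\section{COMPARISON WITH COALESCING WALKS}

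We now relate $\tann$ to $\tcoal$. In an \emph{unsigned} annihilation system there is an even number of particles, at most $n$, and any two at the same node may be removed together. Removals continue until each node has at most one particle. Let $\tuns$ be the largest expected extinction time. The classical parity coupling \cite{Arratia} gives
\begin{equation}\label{eq:parity}
\tuns\le\tcoal\le2\tuns .
\end{equation}
Indeed, among coalescing walks, the clusters that contain an odd number of members of a given even set form an unsigned system. It is extinct when one cluster remains. If the even set is uniformly random and two or more clusters remain, then any given cluster is odd with probability $1/2$.

We shall express both extinction times through the same sum. The \emph{meeting graph} of a family of walks on a time interval joins two walks if they meet during that interval. Let $\nu(m,s)$ be the expected size of its largest matching, for $m$ stationary walks on $[0,s]$. Fix $\varepsilon=2^{-7}$ and put
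\[
s_j=\min\{s\ge0:\nu(2^j,s)\ge\varepsilon2^j\},\qquad S=\sum_{j=j_0}^{\lceil\log_2n\rceil}s_j ,
\]
where $j_0\ge13$ is an absolute constant chosen below. Since $\nu$ is superadditive in $m$, the sequence $s_j$ is nonincreasing.

The difficulty is that surviving particles are not independent, and we cannot afford to wait $\tmix$ steps each time their number halves. We show that $O(\trel)$ steps restore enough independence.

\begin{prop}\label{pr:scales}
Let $n$ be large. For either the signed or the unsigned system, let $\tau$ be the largest expected extinction time, and let $\tau^\circ$ be the largest over starts at distinct nodes. Then
\begin{align}
\tau&\lesssim S+\tmix+\tmeet+\trel\log n,\label{eq:Sup}\\
S&\lesssim\tau^\circ+\trel\log n.\label{eq:Slow}
\end{align}
\end{prop}

\begin{proof}
Removed particles are called \emph{dead}. They continue to walk, without interacting.

\emph{1) Rounds.} A \emph{size} is an integer $m\in[2^j,2^{j+1})$, with $j\ge11$, that is a multiple of $2^{j-10}$. Sizes are even. The size preceding $m$ is at least $(1-2^{-10})m$, and the interval $(m,2m]$ contains $2^{10}$ sizes. Let $L$ be a constant multiple of $\trel$, fixed in part~3.

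A round of size $m\in[2^j,2^{j+1})$ begins at a stopping time $\sigma$ with a list of $m$ particles that includes all live ones. The list has two halves of equal length, each put in uniformly random order. In the signed system, the live positive particles are in the first half and the live negative ones are in the second. The round ends at $\sigma'=\sigma+L+s_j$.

The round \emph{succeeds} if the meeting graph of the list on $[\sigma+L,\sigma']$ has a matching of at least $\varepsilon m/8$ edges between the halves. Each such edge has an endpoint that is dead at $\sigma'$. So success implies $N[\sigma']\le(1-2^{-10})m$.

After a success, let $m'$ be the least size that is at least $\max\{N[\sigma'],m/2\}$. Then $m/2\le m'<m$. If $m'\ge2^{j_0}$, a round of size $m'$ begins at $\sigma'$, with a list chosen from the old list using only the past. Otherwise the procedure stops. It also stops after a failure.

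Call a round \emph{crowded} if $s_j>L$ and the meeting graph of its list on $[\sigma+L,\sigma'+L]$ has a matching of more than $9\varepsilon m$ edges. This event does not affect the procedure.

\emph{2) Stationary lists.} Suppose that the positions of the list at $\sigma+L$ have law $\pi^m$. A uniform bisection cuts each edge with probability at least $1/2$. So by exchangeability, the largest matching between the halves has mean at least $\nu(m,s_j)/2\ge\varepsilon m/4$.

A uniform subset of $2^j$ of the $m$ walks retains each edge with probability at least $1/4$, so $\nu(m,s)\le4\nu(2^j,s)$. If $s_j>L$, the interval $[\sigma+L,\sigma'+L]$ contains at most $2s_j$ steps. Its largest matching then has mean at most $2\nu(m,s_j-1)\le8\varepsilon m$.

Changing one walk changes either matching number by at most one. By McDiarmid's inequality, the round fails or is crowded with probability at most $2e^{-\varepsilon^2m/32}$.

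\emph{3) Actual lists.} Call a measure on $\V^m$ of mass at most one \emph{$b$-warm} if, for each $\ell\ge1$, each marginal on $\ell$ coordinates has a density of $L^2(\pi^\ell)$ norm at most $b^\ell$. Running the walks preserves this property.

Moreover, the projection of such a density on component $I$ is a projection of the marginal density on $I$, so it has norm at most $b^{|I|}$. After $L$ steps, the squared norm of the density is therefore at most
\[
\sum_{I\subseteq\{1,\dots,\ell\}}(\gamma(L)b)^{2|I|}=\bigl(1+\gamma(L)^2b^2\bigr)^\ell .
\]
Put $\beta=e^{\varepsilon^2/128}$ and $b=2^{12}e\beta$. Choose $L\asymp\trel$ with $1+\gamma(L)^2b^2\le\beta^2$. Then $L$ steps turn a $b$-warm measure into a $\beta$-warm one.

Let $\mu_m$ be the law of the positions of the list at the beginning of the round of size $m$, restricted to the event that this round occurs and not normalized. We claim that every $\mu_m$ is $b$-warm, provided that the first one is.

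We use downward induction. Suppose that a round of size $m'$ follows one of size $m$. By the strong Markov property, the positions of the old list at $\sigma'$, on the event that the old round occurs, have a $\beta$-warm law. Fix $\ell$ places in the new list. Given the past, the random orderings fill them with any specified $\ell$-tuple of old places with probability at most $(2e/m')^\ell$. Here we use $u(u-1)\cdots(u-p+1)\ge(u/e)^p$ with $u=m'/2$ in each half.

There are at most $(2m')^\ell$ such tuples. By the triangle inequality, their total contribution to the marginal density of $\mu_{m'}$ has norm at most $(4e\beta)^\ell$. At most $2^{10}$ sizes $m$ can precede $m'$, and $2^{10}(4e\beta)^\ell\le b^\ell$. This proves the claim. The same count shows that the first list is $b$-warm if it is an arrangement of $m$ particles whose joint law is bounded by $\pi^m$.

The positions at $\sigma+L$ thus have a density of norm at most $\beta^m$. By part~2 and the Cauchy--Schwarz inequality, the round of size $m$ occurs and fails or is crowded with probability at most
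\[
\beta^m\bigl(2e^{-\varepsilon^2m/32}\bigr)^{1/2}=\sqrt2\,e^{-\varepsilon^2m/128}.
\]
Fix $j_0$ so that these numbers sum to at most $1/8$ over $m\ge2^{j_0}$.

\emph{4) Proof of \eqref{eq:Sup}.} From any start, add dead stationary particles to bring the total to $m=2^{\lceil\log_2n\rceil}$. Begin the first round at $\tmix$. There is an event of probability at least $1-1/n$, determined by the positions at $\tmix$ and an independent random number, on which the law of these positions is bounded by $\pi^m$. Apply part~3 on this event.

With probability at least $7/8-1/n$, all rounds succeed. They take $O(S+L\log n)$ steps in total and leave fewer than $2^{j_0}$ live particles. After that, the expected wait for each further removal is at most $\tmeet$. So with probability at least $1/2$, extinction occurs within a constant multiple of the right side of \eqref{eq:Sup}. Since the start was arbitrary, repetition gives \eqref{eq:Sup}.

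\emph{5) Proof of \eqref{eq:Slow}.} Let $j_1$ be the largest index in the sum $S$ with $s_{j_1}>L$. If there is none, \eqref{eq:Slow} is immediate. Take $m=2^{j_1}$ stationary particles, half of each sign. Declare dead every particle that shares its initial node with another. Then declare dead at most as many more, so that the two signs are equally numerous. This gives a random start at distinct nodes for either system. Begin the first round at step $0$, with all $m$ particles in the list.

Since $\nu(m,L)<\varepsilon m$, McDiarmid's inequality shows that, with probability at least $7/8$, every matching on $[0,L]$ has at most $2\varepsilon m$ edges. In that case at most $6\varepsilon m$ particles share their initial node, because a node with $z\ge2$ particles supplies at least $z/3$ disjoint edges. Removed pairs form a matching, so $N[L]\ge(1-16\varepsilon)m$. With probability at least $3/4$, this holds and all rounds succeed without being crowded.

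On this event, we claim that a round of any size $m$ has
\begin{equation}\label{eq:inv}
N[\sigma+L]\ge(1-37\varepsilon)m .
\end{equation}
This holds for the first round. Suppose that it holds for a given round. That round has $s_j\ge s_{j_1}>L$, so at most $18\varepsilon m$ particles die during $(\sigma+L,\sigma'+L]$. Hence $N[\sigma']\ge(1-55\varepsilon)m>m/2$. The choice of $m'$ then gives $N[\sigma']\ge(1-2^{-10})m'$. As $m\le2m'$,
\[
N[\sigma'+L]\ge(1-2^{-10}-36\varepsilon)m',
\]
which gives \eqref{eq:inv} for the next round.

So particles are still alive when the last round ends. Since $m'\ge m/2$, each interval $[2^j,2^{j+1})$ with $j_0\le j\le j_1$ contains the size of some round. Averaging over the start, we get $\tau^\circ\ge\frac34\sum_{j=j_0}^{j_1}s_j$. The other terms of $S$ are each at most $L$.
\end{proof}

To remove $\tmix$ from these estimates, let $h$ be the least $t\ge0$ such that every node is visited by a stationary walk during $[0,t]$ with probability at least $1/(2n)$. If $\pi$ is uniform, then $h=0$.

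\begin{prop}\label{pr:h}
We have $h\le2\tcov$, $h\le2T^\circ(n)$, and
\[
\tmix\lesssim h+\trel\log n,\qquad\tcov\lesssim(h+\trel)\log n .
\]
\end{prop}

\begin{proof}
Suppose that $h\ge1$. By a union bound, some node $v$ is missed during $[0,h-1]$ with probability at least $1/2$ by any $n$ stationary walks, even dependent ones. This gives $h\le2\tcov$.

Now take the standard start with value $n$ at a node drawn from $\pi$ and value $0$ elsewhere, so that $q=1$. Regard the value as $n$ items, which are shared among the tokens at each splitting. Each item performs a stationary walk, and $v$ has state $0$ until an item reaches it. This gives $h\le2T^\circ(n)$.

The squared Hilbert--Schmidt norm of $P^u-\Pi$ satisfies
\[
\sum_x\pi(x)\|P^u(x,\cdot)/\pi-1\|_{L^2(\pi)}^2\le n\gamma(u)^2 .
\]
So for some $u\lesssim\trel\log n$, the function $D(x)=\|P^u(x,\cdot)-\pi\|_{\rm TV}$ has $\pi$-mean at most $n^{-3}/4$. Fix any node $v$. Evaluate $D$ at step $h$ of a stationary walk, and condition on the time of its first visit to $v$. We find $s\le h$ with $(P^sD)(v)\le2n\cdot n^{-3}/4$. Hence $P^{h+u}(v,\cdot)$ is within $n^{-2}/2$ of $\pi$, and $\tmix\le h+u$.

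Finally, let $A$ be the $h$-step operator of $n$ walks, killed if any of them visits $v$ during $[0,h]$. Let $Q$ be their operator for $4\trel$ steps, and let $E$ be averaging over $\pi^n$. Then $\|EAE\|\le e^{-1/2}$, and \eqref{eq:op} gives $\|QAQ\|\le3/4$. So $n$ stationary walks miss $v$ for $\ell(h+8\trel)$ steps with probability at most $(3/4)^\ell$. A union bound over $v$ completes the proof.
\end{proof}

Recall that $P$ is \emph{normal} if it commutes with its adjoint in $L^2(\pi)$. This includes every reversible walk, and so every undirected graph with equal probabilities.

\begin{theorem}\label{th:coal}
On every strongly connected digraph, for any positive transmission probabilities and every $K\ge2$,
\begin{align*}
T^*(K)&\lesssim\tcoal+\tcov+\trel\log(nK),\\
\tcoal+\tcov&\lesssim T^*(K)+\trel\log n .
\end{align*}
If $P$ is normal and $2\le K\le n^a$, then
\[
T^*(K)=\Theta(\tcoal+\tcov+\trel\log n),
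\]
with constants that depend only on $a$.
\end{theorem}

\begin{proof}
Combine \eqref{eq:Sup} for one system with \eqref{eq:Slow} for the other, and use \eqref{eq:basic}, \eqref{eq:parity} and $\tmix\lesssim\tann$. This gives
\begin{align*}
\tann&\lesssim\tcoal+\tmix+\trel\log n,\\
\tcoal&\lesssim\tann+\trel\log n .
\end{align*}
For bounded $n$, both follow directly from \eqref{eq:basic}. Proposition~\ref{pr:h} gives $\tmix\lesssim\tcov+\trel\log n$. The two general bounds now follow from Theorem~\ref{th:main}.

It remains to show that $\trel\log n\lesssim\tann+\tcov$ for normal $P$. By \eqref{eq:basic} we may take $n$ large. Let $\lambda$ be the spectral radius of $P-\Pi$, so that $\gamma(t)=\lambda^t$. Letting $\ell\to\infty$ in $\lambda^{\ell t_*}\le2\delta(t_*)^{\ell/2}$ and using \eqref{eq:sqrt}, we get $\lambda^{t_*}\le\lfloor n/2\rfloor^{-1/4}$. If $\trel\ge2$, then $\lambda^{\trel-1}>1/2$, and so $\trel\log n\lesssim t_*$.

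For $\trel=1$ it suffices to show that $\tcov\gtrsim\log n$. Put $u=\lfloor(\ln n)/16\rfloor$. At least $n/2$ nodes have $\pi(v)\le2/n$. Each of them is missed by $n$ stationary walks during $[0,u-1]$ with probability at least $(1-2u/n)^n\ge n^{-1/4}$. The number of missed nodes thus has mean at least $n^{3/4}/2$. By the Efron--Stein inequality its variance is at most $nu^2$, so it is positive w.h.p.
\end{proof}

\section{LOWER BOUNDS FOR THE STANDARD START}

The upper bounds above apply to $T^\circ(K)$. We now show how much of the lower bound remains when each node starts with one token. A digraph is \emph{regular} if all in-degrees and out-degrees are equal.

\begin{theorem}\label{th:std}
Let the digraph be strongly connected.
\begin{enumerate}
\item[(a)] For any positive transmission probabilities,
\begin{align*}
\tann&\lesssim T^\circ(n)+\trel\log n,\\
\tann+\tcov&\lesssim T^\circ(n)\log n .
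\end{align*}
\item[(b)] If the digraph is regular and has equal probabilities, then $\tann+\tcov\lesssim\tanno\le T^\circ(2)$. Hence, for $2\le K\le n^a$, both $T^\circ(K)$ and $T^*(K)$ are $\Theta(\tann)$, with constants that depend only on $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Proposition~\ref{pr:scales} for the signed system, or \eqref{eq:basic} if $n$ is bounded, gives $\tann\lesssim\tanno+\tmix+\trel\log n$. Both claims now follow from Proposition~\ref{pr:h}, \eqref{eq:basic} and \eqref{eq:low}.

(b) Here $P$ is doubly stochastic, so $\pi$ is uniform and $h=0$. For bounded $n$, use \eqref{eq:basic} and Proposition~\ref{pr:h}. Let $n$ be large. Two stationary walks meet at a given step with probability $1/n$, so $n\lesssim\tmeet\le\tanno$.

\emph{Spreading of one walk.} Let $d$ be the degree, $f_t=P^t(x,\cdot)$ and $H_t=\max f_t$. The number $f_{t+1}(y)$ is the average of $f_t$ over $y$ and its $d$ in-neighbors. So $H_t$ is nonincreasing, with $H_1=1/(d+1)$. Also, $\|f_t\|_2^2-\|f_{t+1}\|_2^2$ is the sum over $y$ of the variances of $f_t$ on these sets.

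Suppose that $t\ge1$ and $H_t>2/n$. At most $2/H_t<n$ nodes have $f_t\ge H_t/2$. A shortest path from a maximizer to the remaining nodes therefore has an edge across which $f_t$ changes by at least $H_t^2/4$. The variance at the head of this edge is at least
\[
\frac{(H_t^2/4)^2}{2(d+1)}\ge\frac{H_t^5}{32}.
\]
Summing over time gives
\begin{equation}\label{eq:spread}
H_t\le2t^{-1/5}\qquad(1\le t\le n).
\end{equation}

\emph{Mixing.} Put $H=2n^{-1/5}$, $t^\circ=\lceil2\tanno\rceil$ and $w=(P^n(x,\cdot)-P^n(y,\cdot))/H$. Consider the polytope of zero-sum vectors in $[-1,1]^{\V}$ whose nonzero entries agree in sign with $w$. It contains $w$. A vertex has at most one noninteger coordinate, and hence none. So $w$ is a convex combination of sign vectors $\xi$, and the average of $\|\xi\|_1$ is $\|w\|_1\le2/H$.

By Proposition~\ref{pr:sqrt} and \eqref{eq:charge}, $\|\xi P^{t^\circ}\|_1\le\sqrt{2\|\xi\|_1}$. Concavity gives $\delta(n+t^\circ)\le\sqrt H$. Hence $\tmix\lesssim\tanno$.

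\emph{Covering.} During $n$ steps, a stationary walk visits a given node once on average. Given that it visits the node, the mean number of visits is $O(n^{4/5})$ by \eqref{eq:spread}. So the visit has probability $\Omega(n^{-4/5})$, and w.h.p.\ $n$ stationary walks cover all nodes in $n$ steps. Repeating after mixing gives $\tcov\lesssim n+\tmix\lesssim\tanno$.

\emph{Extinction.} If no node holds more than $R$ live particles, Proposition~\ref{pr:couple}(c) divides them into at most $R$ groups, each at distinct nodes and with equally many particles of each sign. Proposition~\ref{pr:couple}(d) applies to these groups, with $Y'=0$.

From any start, after $\tmix$ steps we may take $R\le\log n$ w.h.p. After $t^\circ$ more steps, Proposition~\ref{pr:sqrt} gives $\E N\le\sqrt{2n}\log n$, so w.h.p.\ $N\le n^{3/5}$. After another $\tmix$ steps, three of these particles share a node with probability at most $n^{9/5-2}+1/n$. Otherwise $R\le2$, and extinction follows within $8\tanno$ steps with probability at least $3/4$. Repetition gives $\tann\lesssim\tanno$. The last assertion follows from Theorem~\ref{th:main} and \eqref{eq:low}.
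\end{proof}

\section{EXAMPLES AND COMPARISONS}

In the first two examples, $2\le K\le n^a$ for a fixed $a$.

\begin{example}
On the directed ring with equal probabilities, $P$ is normal and $\gamma(t)=\cos^t(\pi/n)$, so $\trel\asymp n^2$. The difference of two walks is a lazy simple walk on the cycle, so $\tmeet\lesssim n^2$. Theorems~\ref{th:coal} and~\ref{th:std}, with \eqref{eq:basic}, give $T^\circ(K)=\Theta(n^2\log n)$. The argument of \cite{RH} gives an upper bound of order $2^{n(n-1)}$.
\end{example}

\begin{example}
On the hypercube with $n$ nodes, let a token stay with probability $1/2$ and otherwise move to a uniform neighbor. Then $\tcoal\asymp n$ \cite[Table~1]{KMS}, $\trel\asymp\log n$ and $h=0$. Hence $T^*(K)=\Theta(n)$. A union bound over pairs of tokens gives only $O(n\log n)$, even for $K=2$.
\end{example}

\begin{example}
Take the edges $v_i\to v_{i+1}$ for $i<n$ and $v_i\to v_1$ for $i>1$, with equal probabilities. Then $\pi(v_{i+1})=\pi(v_i)/2$ for $2\le i\le n-2$. Since $h+1\ge1/(2n\min_v\pi(v))$, Proposition~\ref{pr:h} gives $T^\circ(n)=\Omega(2^n/n)$. So no bound polynomial in $n$ holds for this algorithm on all digraphs.
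\end{example}

\begin{remark}
Some restriction on $K$ is needed for a lower bound that grows with $\log K$. On a fixed digraph, the argument of \cite{RH} bounds $T^*(K)$ independently of $K$, because the values become balanced whenever all tokens meet.
\end{remark}

\section{CONCLUSIONS}

For inputs of polynomial range and arbitrary placements of the mass, we have determined the worst-case expected convergence time of mass splitting, up to a constant factor, on every strongly connected digraph. For normal walks it has the order $\tcoal+\tcov+\trel\log n$. On regular digraphs with equal probabilities, the standard start already attains the worst case.

Two questions remain open. For the standard start on general digraphs, with $n\le K\le n^a$, our bounds can differ by a factor $\log n$. For ranges that are not polynomial in $n$, we have an upper bound but no matching lower bound.

\end{document}
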